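# The cost of not knowing the variance components in subgroup analysis of multi-level cluster randomized trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample size formulae for a differential subgroup effect in a multi-level cluster randomized trial (CRT) require variance components that are rarely known in advance. We determine the worst-case order of the extra cost that this ignorance causes. The setting is a Gaussian nested model with any number of levels, two subgroups defined at any level below that of randomization, linear recruitment costs and an unrestricted supply of units. The trial must deliver either a confidence interval of prescribed width, or a prescribed power at conventional error rates. In the second case recruitment may not use the estimated effect. Let $C^*$ be the benchmark cost for known variance components, and let $c$ be the cost per subgroup of the smallest cluster. We give a five-round plan, based on an exact Student pivot, whose expected cost is at most $C^*+O(c^{1/3}C^{*2/3}+c)$ for all variance components. No plan, however adaptive or unbalanced, improves this order in the worst case when $C^*/c$ is large. We also find the optimal orders for plans that fix the cluster configuration after a single pilot, when the variances are bounded and the prices are fixed. With three levels and target precision $T$, the order is $T^{7/9}$ if the pilot is balanced and $T^{2/3}(\log T)^{1/3}$ if it is arbitrary.

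**Keywords:** cluster randomized trials; minimax regret; pilot studies; sample size determination; variance component estimation.

## 1. Introduction

Planning a multi-level CRT means choosing a sample size at each level, for instance the numbers of schools, of classes per school and of students per class. When the intra-class correlations are given, much is known about this choice. Optimal allocations and power formulae for the overall effect appear in Raudenbush (1997), Moerbeek, van Breukelen and Berger (2000) and Heo and Leon (2008). Formulae for treatment effect heterogeneity appear in Yang et al. (2020) and Li et al. (2023). Chakraborty et al. (2024) allow the subgroups to sit at either lower level of a three-level trial, and they include random effects specific to a subgroup. These variance components can dominate the sample size, and they are hard to guess.

There are two established responses to such uncertainty. One is to fix a maximin design over a range of correlations (van Breukelen and Candel, 2015; Ryan, Esserman and Li, 2023; Wang et al., 2026). The other is to re-estimate the sample size from a pilot (Lake et al., 2002; van Schie and Moerbeek, 2014). Using a pilot to choose the subsampling number goes back at least to Brooks (1955). The closest work to ours is that of El-Bassiouni and Zoubeidi (2008) on the two-level model. They estimate a group size from a pilot, determine the number of groups by a stopping rule, and study the resulting intervals asymptotically and by simulation. Yamin (2026) studies regret for a different use of a pilot, the allocation of individuals between arms.

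For independent normal observations the cost of ignorance is well understood. Two stages give exact guarantees (Stein, 1945), and a sequential fixed-width interval needs only a bounded number of extra observations on average (Simons, 1968). We know of no corresponding result for hierarchical sampling, where the shape of the clusters must be learned along with their number.

### 1.1. Motivating example: Planning a confirmatory subgroup analysis in schools

Chakraborty et al. (2024) analyze an HIV prevention trial in The Bahamas, with students nested in classes and classes nested in randomized schools. Suppose a successor trial is to confirm that the intervention acts differently on boys and girls. If the gender gap is the same in all schools of an arm, the cheapest trial uses a few very large schools. If the gap varies between schools, much of that sample is wasted. The investigator can find out which case holds, but only by paying for data. How much must be paid, and how should those data be collected?

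### 1.2. Our contributions

We answer these questions up to constant factors, for the model, costs and goals of Section 2.

1. We construct a five-round plan that has the required error probabilities for all variance components. Its expected cost exceeds the known-variance benchmark $C^*$ by $O(c^{1/3}C^{*2/3}+c)$ (Theorem 3.2.1). The bound is non-asymptotic, and the benchmark is optimized over all designs, balanced or not.
2. We prove a matching worst-case lower bound for large $C^*/c$ (Theorem 3.2.2). It covers fully sequential plans, including those that return to earlier clusters. The bounded excess cost of Simons (1968) is therefore unattainable once there are two levels.
3. For bounded variances and fixed prices, we find the optimal orders for plans that fix the cluster configuration after one pilot (Theorem 3.3.1). Requiring that pilot to be balanced increases the exponent, by an amount that depends on the number of levels.

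Section 2 gives the model and Section 3 the results. Section 4 returns to the example, and Section 5 discusses limitations. All proofs are in the supplementary material.

## 2. Statistical Model

### 2.1. The unified framework

There are $L\ge2$ nested levels. Level one units are individuals, and level $L$ units are the clusters assigned to the arms $x\in\{0,1\}$. The subgroup $g\in\{1,2\}$ is an attribute of the units at a level $h<L$ and is inherited by their descendants. We call each of the four pairs $(x,g)$ a *cell*. Let $i(\ell)$ be the level $\ell$ unit containing individual $i$. An individual in cell $(x,g)$ has outcome

$$
Y_i=\mu_{xg}+\sum_{\ell=h+1}^{L}u_{i(\ell)}+\sum_{\ell=1}^{L}e_{i(\ell),g}. \tag{1}
$$

All random terms are independent. The effects $u_{i(\ell)}\sim N(0,\kappa_\ell^2)$ are shared by the two subgroups, and the effects $e_{i(\ell),g}\sim N(0,\sigma_\ell^2)$ are specific to one. The parameters $\mu$, $\kappa$ and $\sigma=(\sigma_1,\dots,\sigma_L)\in[0,\infty)^L\setminus\{0\}$ are unknown. The differential treatment effect is

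$$
\delta=(\mu_{11}-\mu_{12})-(\mu_{01}-\mu_{02}).
$$

The two models of Chakraborty et al. (2024) have $L=3$. Subgrouping at level two is the case $h=2$. Subgrouping at level one is the case $h=1$, where their model equation corresponds to $\sigma_3=0$ and their covariance formula to $\sigma_2=0$.

*Notations.* We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $z_p$ and $t_{\nu,p}$ for normal and Student quantiles. The letter $A$ denotes a positive constant that may change from line to line. Unless stated otherwise, it depends only on $L$ and the error rates $\alpha,\beta$. We write $x\lesssim y$ for $x\le Ay$, and $x\asymp y$ if also $y\lesssim x$.

### 2.2. Sampling plans and their cost

A level $\ell$ unit has price $b_\ell>0$, and we assume $b_1\le b_L$. Put

$$
c_\ell=\begin{cases}b_\ell,&\ell\le h,\\ b_\ell/2,&\ell>h,\end{cases}
\qquad \bar c_\ell=c_1+\dots+c_\ell,\qquad c=\bar c_L .
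$$

The smallest cluster containing both subgroups then costs $2c$.

A *plan* recruits individuals one at a time. Using past outcomes and independent randomization, it either stops or chooses the position and subgroup of the next individual. It may use existing units or open new ones, and it stops almost surely. Its cost $C$ is the total price of the units used. A plan is *invariant* if its recruitment and stopping decisions are unchanged when a constant is added to all outcomes in any cell.

Fix $\Delta>0$. We treat two goals together, each with its own target precision $T$.

* **Power.** The plan is invariant and ends by declaring $\delta>0$, $\delta<0$ or neither. When $\delta=0$, each of the two signs is declared with probability at most $\alpha/2$. When $|\delta|\ge\Delta$, the correct sign is declared with probability at least $1-\beta$. Here $10^{-4}\le\alpha\le2\beta\le0.4$ and $T=(z_{1-\alpha/2}+z_{1-\beta})^2/\Delta^2$.
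* **Estimation.** The plan is arbitrary and ends with an estimate satisfying $P(|\hat\delta-\delta|\le\Delta)\ge1-\alpha$. Here $0<\alpha\le0.4$ and $T=z_{1-\alpha/2}^2/\Delta^2$.

A plan is *valid* if it meets the chosen goal for all $\mu,\kappa,\sigma$. Every result below holds for either goal.

## 3. Methodology

### 3.1. Known variance components

A *tree* is a level $L$ unit with finitely many nested units, each containing at least one individual, or *leaf*. A *forest* $F$ is a finite collection of trees. It is *balanced* if units at the same level have equally many children. If $F$ has $N_\ell$ units at level $\ell$, put $k(F)=\sum_\ell c_\ell N_\ell$.

Give the leaves nonnegative weights $w$ with sum one, and give each unit the total weight of its leaves. Let $q_\ell$ be the sum of the squared weights of the level $\ell$ units. Define

$$
v(F,w;\sigma)=\sum_{\ell}\sigma_\ell^2q_\ell,\qquad
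J(F;\sigma)=\frac1{\min_w v(F,w;\sigma)},\qquad
\gamma(\sigma)=\inf_F\frac{k(F)}{J(F;\sigma)} .
$$

In a nested model with components $\sigma_\ell^2$, the weighted mean has variance $v$. The best linear unbiased estimator combines the children of each unit with inverse-variance weights, so it needs no negative weights. Hence $J$ is its precision, and $J$ is additive over trees. The quantity $\gamma$ is the least cost of a unit of precision.

Define the benchmark and the *excess cost* of a plan by

$$
C^*(\sigma)=16\,\gamma(\sigma)\,T,\qquad R(\sigma)=\sup_{\mu,\kappa}E_{\mu,\kappa,\sigma}\,C-C^*(\sigma).
$$

**Proposition 3.1.1.** *Fix $\sigma$. Every plan that meets the goal at this $\sigma$, for all $\mu$ and $\kappa$, has $R(\sigma)\ge0$. Some fixed design, chosen with knowledge of $\sigma$, meets it with $R(\sigma)\le5\sqrt{cC^*(\sigma)}+8c$.*

Our constructions use *mirrored copies* of a forest $F$. In a mirrored copy, the units of $F$ above level $h$ are recruited once, all in the same arm. Each level $h$ unit and its descendants are recruited twice, once in each subgroup. The cost is $2k(F)$.

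Every leaf of $F$ now has two outcomes $Y^{(1)},Y^{(2)}$, and we put $Z=(Y^{(1)}-Y^{(2)})/\sqrt2$. The shared effects cancel. The variables $Z$ therefore follow the nested model on $F$ with mean $(\mu_{x1}-\mu_{x2})/\sqrt2$ and components $\sigma_\ell^2$.

### 3.2. Unknown variance components

In the following plan all recruitment is mirrored, and all statistics are computed from the variables $Z$. Every round uses new clusters. The first three rounds take place in one arm.

Let $r_\ell$ be the largest power of two not exceeding $c/\bar c_\ell$, so that $r_1\ge\dots\ge r_L=1$. The *reference tree* is the balanced tree with $r_\ell$ units at level $\ell$.

**Round 1.** Recruit four reference trees, and let $S_0^2$ be the sample variance of their means. Let $m$ be the least power of two that is at least $\max\{2,(TS_0^2)^{1/3}\}$.

For $\ell\ge2$ and a power of two $B\in[2,m^2r_\ell]$, an *$(\ell,B)$-probe* consists of $B$ level $\ell$ units, with a common parent if $\ell<L$. The descendants of each unit form two disjoint balanced halves. Each half has $m^2r_j/B$ units at level $j$, for every $j<\ell$. Let $H_{i1},H_{i2}$ be the means of the two halves of unit $i$, and put

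$$
U=\text{sample variance of }\Big(\frac{H_{i1}+H_{i2}}2\Big)_{i\le B},
\qquad V=\frac1B\sum_{i=1}^B\Big(\frac{H_{i1}-H_{i2}}2\Big)^2 .
$$

**Round 2.** For each $\ell\ge2$ recruit an $(\ell,4)$-probe. Let $B_\ell$ be the least power of two that is at least $\max\{2,U/V\}$, capped at $m^2r_\ell$. Use the cap if $V=0$.

**Round 3.** For each $\ell\ge2$ recruit an $(\ell,B_\ell)$-probe and set $\hat\sigma_\ell^2=\max\{U-V,0\}$. Let $\hat\sigma_1^2$ be the sample variance of $m^2r_1$ further leaves with a common parent.

**Round 4.** Choose a weighted tree $(\hat F,\hat w)$ that minimizes $k(F)\,v(F,w;\hat\sigma)$ subject to $k(F)\le(m+1)c$, breaking ties by a fixed rule. Randomize $m+1$ copies to each arm. Let $S^2$ be the pooled within-arm sample variance of their weighted means.

**Round 5.** Put $t_*=t_{2m,1-\alpha/2}+t_{2m,1-\beta}$ for power, and $t_*=t_{2m,1-\alpha/2}$ for estimation. Increase the number of copies in each arm to

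$$
n=\max\big\{m+1,\ \lceil 4S^2t_*^2/\Delta^2\rceil\big\}.
$$

Let $\bar Z_x$ be the average of the $n$ weighted means in arm $x$, and report $\hat\delta=\sqrt2(\bar Z_1-\bar Z_0)$. For the power goal, declare the sign of $\hat\delta$ if $\sqrt n\,|\hat\delta|/(2S)>t_{2m,1-\alpha/2}$.

Once the tree is chosen, Rounds 4 and 5 are the procedure of Stein (1945). Sizing a pilot from a smaller one follows Hall (1981). The new ingredients are the probes and the cap on the cost of the tree.

**Theorem 3.2.1.** *The five-round plan is invariant and valid. Given the first three rounds, $\sqrt n(\hat\delta-\delta)/(2S)$ has exactly the $t_{2m}$ distribution. For every $\sigma$,*

$$
R(\sigma)\le A\big\{c^{1/3}C^*(\sigma)^{2/3}+c\big\},
$$

*where $A$ depends only on $L,\alpha,\beta$.*

The final analysis ignores the outcomes of three of the five rounds. Nevertheless, no plan has a better worst-case order.

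**Theorem 3.2.2.** *There is a constant $A$, depending only on $\alpha,\beta$, with the following property. For every valid plan and every $C_0\ge Ac$, there is a $\sigma$ with $C_0\le C^*(\sigma)\le2C_0$ and*

$$
R(\sigma)\ge A^{-1}c^{1/3}C^*(\sigma)^{2/3}.
$$

**Remark 3.2.1.** The proof compares two parameters that differ only in $\sigma_L$. One has $\sigma_L=0$, so that there is no cluster-by-subgroup variation, and the other has $\sigma_L^2/\sigma_1^2\asymp c_1c^{-1/3}C_0^{-2/3}$. Informally, take unit prices and place $N$ individuals in $K$ clusters. If $\sigma_L=0$, about $K$ is wasted on opening clusters. But a ratio $\sigma_L^2/\sigma_1^2$ of order $\sqrt K/N$ cannot be reliably detected, and it wastes about $N/\sqrt K$. The two losses balance at $K=N^{2/3}$. The same exponent arises in partial monitoring games, where information must also be paid for (Bartók et al., 2014).

### 3.3. Plans with a single pilot

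A *single-pilot plan* first recruits, in each arm, a mirrored copy of a prespecified forest $F_0$. From these data it selects a forest $F$. All later recruitment consists of whole mirrored copies of $F$, whose number and arms may be chosen sequentially. The analysis may use all the data, including the pilot.

Let $\Theta=\{\sigma\ne0:\max_\ell\sigma_\ell\le1\}$.

**Theorem 3.3.1.** *Fix $L,\alpha,\beta$ and the prices, and let $T\to\infty$. Up to constant factors depending on the fixed quantities, the infimum of $\sup_{\sigma\in\Theta}R(\sigma)$ over valid single-pilot plans is*

1. *$T$, if $F_0$ is empty;*
2. *$T^{p/(p+1)}$ with $p=4-2^{2-L}$, if $F_0$ must be balanced;*
3. *$T^{2/3}(\log T)^{1/3}$, if $F_0$ is arbitrary and $L\ge3$.*

**Remark 3.3.1.** The exponent for a balanced pilot is $3/4$ for two levels and $7/9$ for three, and it increases to $4/5$. Unbalanced designs have long been recommended for estimating variance components (Bainbridge, 1965). Parts 2 and 3 show that they change the order of the excess cost of the subsequent trial. Part 1 covers any fixed cluster configuration, including a maximin one, even when the number of clusters is re-estimated continuously.

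## 4. Motivating Example Revisited

Take $L=3$ and $h=1$. Setting I of Chakraborty et al. (2024) has error variance $0.8$ and subgroup variance $0.05$. For illustration, let a student, a class and a school cost $1$, $10$ and $200$. Formula (S.8) below, and its analogue with the class level left out, give

$$
\gamma=\min_n\,(n+5)(0.05+0.8/n)\approx1.94
$$

if the subgroup variance arises between classes, and

$$
\gamma=\min_n\,(n+105)(0.05+0.8/n)\approx10.15
$$

if it arises between schools.

The first value is approached by very large schools with 9 students of each gender per class. The second is attained with one class of 41 students of each gender per school. Moving the same variance up one level thus multiplies the necessary budget by more than five and changes the design completely. By Theorem 3.2.1, the protocol need not specify which case holds. The fraction of the budget spent on finding out is $O\{(c/C^*)^{1/3}\}$ for large $C^*/c$.

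## 5. Conclusions

In the Gaussian nested model, a confirmatory subgroup analysis can have exact error guarantees and nearly optimal cost without any assumed intra-class correlation. The worst-case excess cost has order $c^{1/3}C^{*2/3}$ for every number of levels and every subgroup level below randomization. Five rounds attain this order, whereas a single balanced pilot does not.

The results have several limits. They identify orders, and the constants in our proofs are large, so the plan would need tuning for a trial with ten schools. The lower bounds concern the worst case and allow a smaller excess at particular values of $\sigma$. We assume common variance components across cells, no limit on the supply of units, and no cost for waiting between rounds. For the power goal, we exclude early stopping based on the estimated effect. Sharp constants and the removal of these restrictions remain open.

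## References

Bainbridge, T. R. (1965). Staggered, nested designs for estimating variance components. *Industrial Quality Control* **22** 12–20.

Bartók, G., Foster, D. P., Pál, D., Rakhlin, A. and Szepesvári, C. (2014). Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.* **39** 967–997.

Brooks, S. H. (1955). The estimation of an optimum subsampling number. *J. Amer. Statist. Assoc.* **50** 398–415.

Chakraborty, S., Wang, B., Tiwari, R. and Ghosh, S. (2024). Subgroup analysis in multi level hierarchical cluster randomized trials. arXiv:2411.11301.

El-Bassiouni, M. Y. and Zoubeidi, T. (2008). Adaptive interval estimation in one-way random effects models. *J. Statist. Plann. Inference* **138**.

Hall, P. (1981). Asymptotic theory of triple sampling for sequential estimation of a mean. *Ann. Statist.* **9** 1229–1238.

Heo, M. and Leon, A. C. (2008). Statistical power and sample size requirements for three level hierarchical cluster randomized trials. *Biometrics* **64** 1256–1262.

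Lake, S., Kammann, E., Klar, N. and Betensky, R. (2002). Sample size re-estimation in cluster randomization trials. *Stat. Med.* **21** 1337–1350.

Li, F., Chen, X., Tian, Z., Esserman, D., Heagerty, P. J. and Wang, R. (2023). Designing three-level cluster randomized trials to assess treatment effect heterogeneity. *Biostatistics* **24** 833–849.

Moerbeek, M., van Breukelen, G. J. P. and Berger, M. P. F. (2000). Design issues for experiments in multilevel populations. *J. Educ. Behav. Stat.* **25** 271–284.

Raudenbush, S. W. (1997). Statistical analysis and optimal design for cluster randomized trials. *Psychol. Methods* **2** 173–185.

Ryan, M. M., Esserman, D. and Li, F. (2023). Maximin optimal cluster randomized designs for assessing treatment effect heterogeneity. *Stat. Med.* **42** 3764–3785.

Simons, G. (1968). On the cost of not knowing the variance when making a fixed-width confidence interval for the mean. *Ann. Math. Statist.* **39** 1946–1952.

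Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. *Ann. Math. Statist.* **16** 243–258.

Stein, C. and Wald, A. (1947). Sequential confidence intervals for the mean of a normal distribution with known variance. *Ann. Math. Statist.* **18** 427–433.

van Breukelen, G. J. P. and Candel, M. J. J. M. (2015). Efficient design of cluster randomized and multicentre trials with unknown intraclass correlation. *Stat. Methods Med. Res.* **24** 540–556.

van Schie, S. and Moerbeek, M. (2014). Re-estimating sample size in cluster randomised trials with active recruitment within clusters. *Stat. Med.* **33** 3253–3268.

Wang, H., Liu, J., Cameron, D. B., Tong, J., Spiegelman, D., Meeker, D. and Li, F. (2026). Optimal sample size calculation in cost-effectiveness longitudinal cluster randomized trials. arXiv:2603.19051.

Yamin, J. C. (2026). When and how to pilot: design rules for two-wave experiments. arXiv:2607.16982.

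Yang, S., Li, F., Starks, M. A., Hernandez, A. F., Mentz, R. J. and Choudhury, K. R. (2020). Sample size requirements for detecting treatment effect heterogeneity in cluster randomized trials. *Stat. Med.* **39** 4218–4237.

---

# Supplementary material

## S.1. Technical appendix

*Notations and identities.* We abbreviate $k(F)v(F,w;\sigma)$ to $kv$. Since $k\ge\bar c_\ell N_\ell$ and $q_\ell\ge1/N_\ell$, we have $\gamma(\sigma)\ge\bar c_\ell\sigma_\ell^2$ for every $\ell$. The reference tree has $k\le Lc$, and its mean has variance $\omega=\sum_\ell\sigma_\ell^2/r_\ell$. As $r_\ell\ge c/(2\bar c_\ell)$, it follows that

$$
\gamma/L\le c\,\omega\le2L\gamma. \tag{S.1}
$$

For $x,y\ge0$ and $\lambda>0$,

$$
(y-x)^2\le\lambda+\frac{2(y^2-x^2)^2}{x^2+\lambda}, \tag{S.2}
$$

because $(y-x)^2>\lambda$ implies $(y+x)^2\ge\max\{x^2,\lambda\}$. For $y\ge0$, the Kullback–Leibler divergence satisfies

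$$
\mathrm{KL}\{N(0,1)\,\|\,N(x,1+y)\}\le x^2/2+y^2/4. \tag{S.3}
$$

We also use Pinsker's inequality, which bounds total variation distance by $\sqrt{\mathrm{KL}/2}$.

### S.1.1. Information and waste

The units that contain individuals of cell $(x,g)$ form a forest $F_{xg}$. A unit above level $h$ belongs to at most two of these forests, and any other unit to one. Hence $C\ge\sum k(F_{xg})$. With $J=0$ for an empty forest, define the *information* and the *waste* of the completed trial by

$$
I=\frac1{16}\sum_{x,g}J(F_{xg};\sigma),\qquad
W=C-16\gamma I\ \ge\ \sum_{x,g}\{k(F_{xg})-\gamma J(F_{xg};\sigma)\}\ge0 .
$$

Fix $0<\xi\le10^{-3}\Delta^{-2}$. Let $P_\sigma$ be the law under which $\kappa=0$, $\delta\sim N(0,1/\xi)$, and $\mu_{11}=-\mu_{12}=-\mu_{01}=\mu_{02}=\delta/4$. Put $\eta=10^{-3}/(\Delta^2T)$, which depends only on $\alpha,\beta$.

**Lemma 1.** *If a plan meets the goal at $\sigma$, then*

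$$
E_\sigma W\le R(\sigma)+16\gamma\xi\qquad\text{and}\qquad P_\sigma(I\ge\eta T)\ge0.55 .
$$

*Proof.* For the first claim it suffices to show $E_\sigma I\ge T-\xi$. For a fixed design with the above means, the best linear unbiased estimator of $\delta$ has variance $1/I$. Given $\delta$, it is independent of the residuals, whose law does not involve $\delta$. There are countably many possible recruitment sequences. The event that a given one occurs is determined by its outcomes and the external randomization.

*Estimation.* We use a Bayesian argument in the manner of Stein and Wald (1947). By the preceding remarks, the posterior of $\delta$ is normal with variance $1/(I+\xi)$. Thus

$$
1-\alpha\le E_\sigma\{2\Phi(\Delta\sqrt{I+\xi})-1\}.
$$

The integrand is increasing and concave in $I$, so Jensen's inequality gives $E_\sigma I+\xi\ge T$. When $I<\eta T$, the integrand is at most $2\Phi(\sqrt{0.002})-1<0.05$. Since $1-\alpha\ge0.6$, the second claim follows.

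*Power.* By invariance, the event that a given recruitment sequence occurs depends only on its residuals and the randomization. The data are therefore equivalent to a statistic whose law is free of $\delta$ and which determines $I$, together with a variable that is conditionally $N(\delta\sqrt I,1)$. Comparing $\delta=0$ with $\delta=\Delta$ in total variation gives

$$
0.6\le1-\beta-\alpha/2\le E_\sigma\min\{1,\Delta\sqrt{I/(2\pi)}\},
$$

which proves the second claim.

Write $a=z_{1-\alpha/2}$ and $b=z_{1-\beta}$, so that $0.84<b\le a<3.9$. Put $\Lambda=(a^2-b^2)/2$ and $y_*=(a+b)^2=\Delta^2T$. For testing $N(0,1)$ against $N(\sqrt y,1)$, the Neyman–Pearson lemma shows that the largest value of (power) $-\ e^\Lambda$(size) is

$$
G(y)=\Phi\Big(\frac{\sqrt y}2-\frac\Lambda{\sqrt y}\Big)-e^\Lambda\Phi\Big(-\frac{\sqrt y}2-\frac\Lambda{\sqrt y}\Big),\qquad G(0)=0 .
$$

Consequently $E_\sigma G(\Delta^2I)\ge1-\beta-e^\Lambda\alpha/2=G(y_*)$.

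Now $G'(y)=\phi(\sqrt y/2-\Lambda/\sqrt y)/(2\sqrt y)>0$, and $G''(y)$ has the sign of $\Lambda^2-y-y^2/4$. So $G$ is convex on a possibly empty initial interval and concave afterwards. The point $y_*$ lies in the concave part, because $\Lambda\le y_*/2$. The tangent at $y_*$ therefore lies above $G$ on $[0,\infty)$, provided its value at zero is nonnegative. Using $\Phi(-a)\le\phi(a)/a$, that value is at least

$$
\Phi(b)-\phi(b)\Big(\frac1a+\frac a2\Big)-\frac{b\,\phi(b)}2\ \ge\ 0.8-0.281\times2.21-0.121>0 .
$$

Taking expectations in the tangent inequality gives $E_\sigma\Delta^2I\ge y_*$. ∎

### S.1.2. Stability of optimal trees

Let $\gamma_m(\sigma)$ be the minimum of $kv$ over weighted trees with $k\le(m+1)c$. It is attained, since there are finitely many such trees and the weights range over a compact set. The next lemma allows $\sigma=0$.

**Lemma 2.** *Let $m\ge1$. Then $\gamma_m(\sigma)\le(1+1/m)\gamma(\sigma)$. Moreover, if $(F,w)$ attains $\gamma_m(\sigma)$, then for every $\sigma'$,*

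$$
k(F)\,v(F,w;\sigma')\le(1+1/m)\gamma_m(\sigma)+6mc\,\|\sigma-\sigma'\|_1^2 . \tag{S.4}
$$

*Proof.* We begin with two observations.

First, every weighted forest contains a tree whose value of $kv$, after its weights are normalized, is no larger than that of the forest. Indeed, let the trees of positive weight have weights $\pi_i$, costs $k_i$ and normalized variances $v_i$. Then

$$
\Big(\sum k_i\Big)\Big(\sum\pi_i^2v_i\Big)\ge\Big(\sum\pi_i\sqrt{k_iv_i}\Big)^2\ge\min_ik_iv_i .
$$

Second, list the leaves of a weighted tree in depth-first order. We may *cut* this list between two leaves, or through a leaf by dividing its weight. Every unit that meets both sides of the cut is duplicated. There is at most one such unit per level, so a cut adds at most $c$ to $k$. It increases no $q_\ell$, and each resulting tree costs no more than the original.

For the first claim, it suffices by the first observation to start from a weighted tree. Charge each unit to its first leaf, so that each leaf is charged at most $c$. Group the leaves according to which interval $((j-1)mc,jmc]$ contains their cumulative charge, and cut between the groups. There are fewer than $k/(mc)$ cuts, so the total cost is at most $(1+1/m)k$. In each piece, the first leaf and its ancestors cost $c$, and the rest costs at most $mc$. The first observation now gives the claim.

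For (S.4), fix $\ell$ and cut $F$ into $\lceil2/q_\ell\rceil$ pieces of equal weight. The cost increases by at most $2c/q_\ell$. Every unit now has weight at most $q_\ell/2$, so the variance at $\sigma$ falls by at least $\sigma_\ell^2q_\ell/2$. All pieces satisfy the cap. Optimality and the first observation give

$$
kv\le(k+2c/q_\ell)(v-\sigma_\ell^2q_\ell/2)\le kv+2cv/q_\ell-k\sigma_\ell^2q_\ell/2 .
$$

Hence $kq_\ell\sigma_\ell\le2\sqrt{c\gamma_m(\sigma)}$. Also $kq_\ell\le(m+1)c$. With $d=\|\sigma-\sigma'\|_1$, expanding the squares yields

$$
k\sum_\ell q_\ell\sigma_\ell'^2\le\gamma_m(\sigma)+4d\sqrt{c\gamma_m(\sigma)}+(m+1)cd^2 .
$$

The middle term is at most $\gamma_m(\sigma)/m+4mcd^2$. ∎

**Proof of Proposition 3.1.1.** Since $W\ge0$, letting $\xi\downarrow0$ in Lemma 1 gives $R(\sigma)\ge0$.

For the second assertion, take $m=\lceil\sqrt{C^*/c}\rceil$ and a tree attaining $\gamma_m(\sigma)$. Recruit $n=\lceil4vT\rceil$ mirrored copies in each arm. The estimator $\sqrt2(\bar Z_1-\bar Z_0)$ is normal and unbiased, with known variance $4v/n\le1/T$, so the goal is met. The cost is

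$$
4kn\le(1+1/m)C^*+4(m+1)c\le C^*+5\sqrt{cC^*}+8c.\qquad∎
$$

### S.1.3. The upper bound

**Lemma 3.** *Given $m$, Rounds 2 and 3 cost at most $Acm^2$, and $E(\hat\sigma_\ell-\sigma_\ell)^2\le173\,\omega/m^2$ for every $\ell$.*

*Proof.* Each probe has $k\le c+2m^2\sum_jc_jr_j\le3Lcm^2$, and the same bound holds for the sample used for $\hat\sigma_1$. This proves the claim about cost.

Fix $\ell\ge2$ and put

$$
\lambda=\frac1{2m^2}\sum_{j<\ell}\frac{\sigma_j^2}{r_j}\le\frac{\omega}{2m^2}.
$$

In an $(\ell,B)$-probe, the mean and the effects above level $\ell$ cancel from $U$ and $V$. These statistics are independent, with

$$
U\sim(\sigma_\ell^2+B\lambda)\frac{\chi^2_{B-1}}{B-1},\qquad V\sim B\lambda\,\frac{\chi_B^2}B .
$$

If $\lambda=0$, then $\hat\sigma_\ell^2$ is an ordinary sample variance of $m^2r_\ell$ observations. The inequality $(\sqrt x-1)^2\le(x-1)^2$ gives

$$
E(\hat\sigma_\ell-\sigma_\ell)^2\le\frac{2\sigma_\ell^2}{m^2r_\ell-1}\le\frac{4\omega}{m^2}.
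$$

The same argument applies to $\ell=1$.

If $\lambda>0$, put $\rho=1+\sigma_\ell^2/\lambda$. In Round 2, $U/V$ is $1+\sigma_\ell^2/(4\lambda)$ times an $F_{3,4}$ variable. Such a variable has mean 2, and its reciprocal has mean 3. Since $B_\ell\le2+2U/V$ and $1/B_\ell\le V/U+1/(m^2r_\ell)$,

$$
EB_\ell\le6\rho,\qquad EB_\ell^{-1}\le12/\rho+1/(m^2r_\ell).
$$

In Round 3, given $B_\ell=B$,

$$
E(\hat\sigma_\ell^2-\sigma_\ell^2)^2\le\frac{2(\sigma_\ell^2+B\lambda)^2}{B-1}+2B\lambda^2\le\frac{8\sigma_\ell^4}B+10B\lambda^2 .
$$

Apply (S.2), average over $B_\ell$ and use $\sigma_\ell^2/\rho\le\lambda$. This gives

$$
E(\hat\sigma_\ell-\sigma_\ell)^2\le\lambda+16\sigma_\ell^2\,EB_\ell^{-1}+\frac{20\lambda}\rho EB_\ell
\le313\lambda+\frac{16\sigma_\ell^2}{m^2r_\ell}\le\frac{173\,\omega}{m^2}.\qquad∎
$$

**Proof of Theorem 3.2.1.** Every recruitment decision uses only differences between values of $Z$ in the same arm, so the plan is invariant.

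Condition on the first three rounds, and let $v=v(\hat F,\hat w;\sigma)>0$. The weighted means of the copies are independent normal variables with variance $v$. The statistic $S^2\sim v\chi^2_{2m}/(2m)$ is independent of the two Round 4 averages and of all later copies. Given $S$, we therefore have $\hat\delta\sim N(\delta,4v/n)$, which proves the Student law. Since $\sqrt n\,\Delta/(2S)\ge t_*$, the level, power and coverage requirements follow.

Put $d=\|\hat\sigma-\sigma\|_1$. Apply (S.4) to the tree that is optimal at $\hat\sigma$. Then bound $\gamma_m(\hat\sigma)$ by applying (S.4) to the tree that is optimal at $\sigma$. For $m\ge2$ we obtain

$$
k(\hat F)\,v\le(1+1/m)^2\gamma_m(\sigma)+15mcd^2\le(1+5/m)\gamma(\sigma)+15mcd^2 .
$$

The standard expansion $t_{\nu,p}=z_p+O(1/\nu)$ gives $t_*^2/\Delta^2\le(1+A/m)T$. The last two rounds cost $4k(\hat F)n$, and $n\le m+1+4S^2t_*^2/\Delta^2$. Their conditional expected cost is thus at most

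$$
C^*+A\{C^*/m+mcTd^2+cm^2\}. \tag{S.5}
$$

This bound and the error guarantees hold for any integer $m\ge2$ and any $\hat\sigma$ computed from earlier clusters.

By Lemma 3 and (S.1), $E(mcTd^2\mid m)\lesssim C^*/m$. Round 1 costs at most $8Lc$. Hence

$$
E(C\mid m)\le C^*+A(C^*/m+cm^2).
$$

Finally, $S_0^2\sim\omega\chi_3^2/3$, and $\chi_3^2$ has finite moments of orders $-1/3$ and $2/3$. Therefore $Em^{-1}\lesssim(T\omega)^{-1/3}$ and $Em^2\lesssim1+(T\omega)^{2/3}$. Since $T\omega\asymp C^*/c$ by (S.1), the theorem follows. ∎

### S.1.4. The lower bound

**Proof of Theorem 3.2.2.** Choose $\sigma_1$ so that $16c_1\sigma_1^2T=C_0$. Rescale the outcomes, $\Delta$ and the prices so that $\sigma_1=c_1=1$. Put $c'=c-1$. The assumption $b_1\le b_L$ gives $c'\ge1/2$ and $c'\ge c/3$. Define

$$
K_0=\frac1{80}\Big(\frac{\eta C_0}{c'}\Big)^{2/3},\qquad s=\frac1{16000\,c'K_0},\qquad Q_0=\frac1{500s^2}.
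$$

Then $Q_0K_0=(\eta C_0)^2$ and $sQ_0=32c'K_0$. If $C_0/c$ is large enough, then $K_0\ge1$, and hence $s\le c'$ and $Q_0\ge1$.

Let $\sigma^0=(1,0,\dots,0)$, and let $\sigma^1$ be the same vector with its last coordinate replaced by $\sqrt s$. Write $P_0,P_1$ for the corresponding laws of Lemma 1.

A tree with $n$ leaves has $k\ge n+c'$, with equality when the leaves share a parent. Its precision is $n$ at $\sigma^0$ and $n/(1+sn)$ at $\sigma^1$. Thus $\gamma(\sigma^0)=1$, and the choice $n=\lceil\sqrt{c'/s}\rceil$ gives

$$
1\le\gamma(\sigma^1)\le1+2\sqrt{sc'}+sc'+s\le2. \tag{S.6}
$$

Both benchmarks therefore lie in $[C_0,2C_0]$. We shall prove that

$$
\max\{E_0W,E_1W\}\ge c'K_0/10, \tag{S.7}
$$

where each waste is computed at its own parameter. By Lemma 1, letting $\xi\downarrow0$ then proves the theorem.

At any time, let $K$ be the number of trees in the four cell forests, let $n_i$ be their numbers of leaves, and put $Q=\sum n_i^2$. At $\sigma^0$ the final waste is at least $c'K$. We may therefore assume $E_0K\le K_0/10$ at the end of the trial, since otherwise (S.7) holds.

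*Step 1: an event that is likely under $P_0$.* Let $\tau$ be the first step at which $Q\ge Q_0$ or the plan stops. Then $\tau\le\lceil Q_0\rceil$ and $Q_\tau\le(\sqrt{Q_0}+1)^2\le4Q_0$. Define

$$
\mathcal E=\{Q_\tau\ge Q_0,\ K_\tau\le K_0\}.
$$

At $\sigma^0$ we have $16I=\sum n_i$. By Lemma 1 and Markov's inequality, the final design has $\sum n_i\ge\eta C_0$ and $K\le K_0$ with probability at least $0.45$. On that event the Cauchy–Schwarz inequality gives $Q\ge Q_0$. Hence $P_0(\mathcal E)\ge0.45$.

*Step 2: the two laws are close up to time $\tau$.* Condition on $\delta$ and the external randomization, and subtract the cell means from the outcomes. Let $X_i$ be the current sum of the centered outcomes in tree $i$. Let $X_{(j)}$ be this sum, just before step $j$, for the tree selected at that step.

Given the past, a new outcome in tree $i$ is $N(0,1)$ under $P_0$. Under $P_1$ it is

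$$
N\Big(\frac{sX_i}{1+sn_i},\ 1+\frac s{1+sn_i}\Big).
$$

By the chain rule and (S.3), the divergence between the laws stopped at $\tau$ is at most

$$
\frac{s^2}{12}\,E_0\sum_{j\le\tau}\big(6X_{(j)}^2+3\big).
$$

The plan may favor trees with large sums, and we control this with two martingales. Under $P_0$, whatever the selection rule, both

$$
\sum_iX_i^4-\sum_j\big(6X_{(j)}^2+3\big)\qquad\text{and}\qquad\sum_i\big(X_i^4-6n_iX_i^2+3n_i^2\big)
$$

are martingales starting at zero, where $j$ runs over the steps taken so far. Stop them at the bounded time $\tau$. The second martingale and the inequality $6nX^2\le X^4/2+18n^2$ give $E_0\sum_iX_i^4\le30E_0Q_\tau$. The first then bounds the divergence by

$$
\tfrac52s^2E_0Q_\tau\le10s^2Q_0=0.02 .
$$

Pinsker's inequality, averaged over the conditioning variables, gives $P_1(\mathcal E)\ge0.35$.

*Step 3: the event is costly under $P_1$.* At $\sigma^1$, a tree with $n$ leaves contributes to the waste at least

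$$
f(n)=n+c'-\frac{\gamma(\sigma^1)\,n}{1+sn}\ \ge0 .
$$

By (S.6) and $s\le\sqrt{sc'}$,

$$
(1+sn)f(n)\ge sn^2+c'-3n\sqrt{sc'}\ge sn^2/2-4c'.
$$

Hence $f(n)\ge sn^2/\{2(1+sn)\}-4c'$. This lower bound increases with $n$, so recruitment after time $\tau$ cannot reduce it. Trees opened after $\tau$ contribute nonnegative waste. At time $\tau$, every tree has $sn_i\le2s\sqrt{Q_0}<1$. On $\mathcal E$ the final waste therefore satisfies

$$
W\ge sQ_0/4-4c'K_0=4c'K_0 .
$$

Thus $E_1W\ge1.4\,c'K_0$, which proves (S.7). ∎

### S.1.5. Plans with a single pilot

From here on, constants may also depend on the prices.

**Lemma 4.** *Fix $a_1,a_2>0$, and let $\psi_y(n)=(a_1n+a_2)(y+1/n)$ for integers $n\ge1$. The following hold, with constants depending on $a_1,a_2$.*

1. *If $0<s\le1$, every $n$ satisfies $\psi_y(n)-\inf\psi_y\gtrsim\sqrt s$ for at least one $y\in\{0,s\}$.*
2. *There are $n_0$ and $y_0\in(0,1/2]$ with the following property. If $0<\zeta\le y_0/2$, every $n$ satisfies $\psi_y(n)\ge\min\{\psi_y(n_0),\psi_y(n_0+1)\}+a_1\zeta$ for at least one $y\in\{y_0-\zeta,y_0+\zeta\}$.*

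*Proof.* Write $\psi_y(n)=a_1+a_2y+a_1yn+a_2/n$. Then $\inf\psi_0=a_1$. The choice $n=\lceil s^{-1/2}\rceil$ gives $\inf\psi_s\le a_1+A_1\sqrt s$, where $A_1=2(a_1+a_2)$. If $a_1n\sqrt s\ge2A_1$, then $\psi_s(n)\ge\inf\psi_s+A_1\sqrt s$. Otherwise $\psi_0(n)-a_1=a_2/n\gtrsim\sqrt s$.

For part 2, choose $n_0$ so that $y_0=a_2/\{a_1n_0(n_0+1)\}\le1/2$. Both $n_0$ and $n_0+1$ minimize $\psi_{y_0}$. The slope of $\psi_y(n)$ in $y$ is $a_1n+a_2$. If $n\le n_0$, compare $n$ with $n_0+1$ at $y_0-\zeta$. If $n>n_0$, compare it with $n_0$ at $y_0+\zeta$. ∎

**Proof of Theorem 3.3.1.** Put $p_\ell=4-2^{1+\ell-L}$. Then $p_L=2$, $p_{\ell-1}=2+p_\ell/2$ and $p_1=p$. Let $N_\ell$ be the number of level $\ell$ units in $F_0$. On $\Theta$ we have $\gamma\le Lc$ and $\omega\le L$.

*Upper bounds.* For part 1, use Rounds 4 and 5 with $m=2$ and any fixed $\hat\sigma$, and apply (S.5).

For the other parts, suppose a pilot gives $E\|\hat\sigma-\sigma\|_1^2\lesssim m^{-2}$ on $\Theta$. Follow it by Rounds 4 and 5. By (S.5), the excess cost is then $O\{T/m+m^2+k(F_0)\}$.

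For part 3, fix a power of two $m\asymp(T/\log T)^{1/3}$. Let $F_0$ contain the Round 2 probes, the sample for $\hat\sigma_1$, and a separate $(\ell,B)$-probe for every possible $\ell$ and $B$. Compute $\hat\sigma$ from the probes that Round 3 would have used. Lemma 3 applies, and $k(F_0)\lesssim m^2\log m$. This gives the stated order.

For part 2, take an integer $m\asymp T^{1/(p+1)}$ and powers of two $N_\ell\asymp m^{p_\ell}$, with $N_L\ge2$ and $N_{\ell-1}\ge2N_\ell$. In one arm, let $U_\ell$ be the pooled within-parent sample variance of the level $\ell$ means. For $\ell=L$ use the ordinary sample variance. Each $U_\ell$ is a scaled chi-square variable with at least $N_\ell/2$ degrees of freedom. We have $EU_1=\sigma_1^2$ and

$$
EU_\ell=\sigma_\ell^2+(N_\ell/N_{\ell-1})EU_{\ell-1}\le L\qquad(\ell\ge2).
$$

Set $\hat\sigma_1^2=U_1$ and $\hat\sigma_\ell^2=\max\{U_\ell-(N_\ell/N_{\ell-1})U_{\ell-1},0\}$. Then

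$$
E(\hat\sigma_\ell^2-\sigma_\ell^2)^2\lesssim\sigma_\ell^4/N_\ell+N_\ell/N_{\ell-1}^2\lesssim\sigma_\ell^4m^{-2}+m^{-4},
$$

where the second term is absent for $\ell=1$. Now (S.2) with $\lambda=m^{-2}$ gives the required accuracy. Since $k(F_0)\lesssim m^p$, the stated order follows.

*Reduction of the lower bounds to the pilot.* Fix a valid single-pilot plan and put $\varepsilon=(1+\sup_\Theta R)/T$. We may assume that $\varepsilon$ is below a small constant, chosen after all other constants, since otherwise all three lower bounds hold. For small $\xi$, Lemma 1 gives $E_\sigma W\le\varepsilon T$ on $\Theta$.

At $\sigma=(1,0,\dots,0)$ the pilot wastes at least $c_LN_L$. At $\sigma=(0,\dots,0,1)$, where $\gamma=c$, it wastes at least $c_1(N_1-N_L)$. Hence $N_1\lesssim\varepsilon T$.

Define the efficiency $\mathrm{eff}(F;\sigma)=\gamma(\sigma)J(F;\sigma)/k(F)\le1$. If $n$ copies of $F$ are recruited in total, then $16I=4J(F_0;\sigma)+2nJ(F;\sigma)$. It follows that

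$$
W\ge2nk(F)\{1-\mathrm{eff}(F;\sigma)\}\ge\{16\gamma I-4k(F_0)\}\{1-\mathrm{eff}(F;\sigma)\}.
$$

Every $\sigma$ used below has a coordinate equal to one, so $\gamma\ge c_1$. Also $k(F_0)\le cN_1\lesssim\varepsilon T$. With probability at least $0.54$, both $I\ge\eta T$ and $W\le100\varepsilon T$. So there is a constant $A_0$ such that

$$
P_\sigma\{\mathrm{eff}(F;\sigma)\ge1-A_0\varepsilon\}\ge0.54 .
$$

Call $\sigma,\sigma'$ *separated* if $\mathrm{eff}(F;\sigma)+\mathrm{eff}(F;\sigma')<2-2A_0\varepsilon$ for every forest $F$. For a separated pair, the two events in the last display are disjoint. Both are determined by the pilot and the randomization, so the pilot laws differ by at least $0.08$ in total variation. By Pinsker's inequality, **the pilot laws of a separated pair have divergence at least $0.01$**. The divergence may be computed given $\delta$, since its conditional value does not depend on $\delta$.

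*Lower bounds in parts 1 and 2.* Fix $\ell\ge2$. Let $\sigma(y)$ have $\sigma_{\ell-1}=1$, $\sigma_\ell^2=y$ and all other coordinates zero. Use $\psi$ with $a_1=\bar c_{\ell-1}$ and $a_2=c_\ell$. If the level $\ell$ units of $F$ have $n_i$ children, then

$$
k(F)\ge\sum_i(a_1n_i+a_2),\qquad J(F;\sigma(y))=\sum_i\frac{a_1n_i+a_2}{\psi_y(n_i)} .
$$

Placing many identical level $\ell$ units under one parent makes the cost of the higher levels negligible. Hence

$$
\gamma(\sigma(y))=\inf_n\psi_y(n). \tag{S.8}
$$

It follows that

$$
\mathrm{eff}(F;\sigma(y))+\mathrm{eff}(F;\sigma(y'))\le\sup_n\Big\{\frac{\inf\psi_y}{\psi_y(n)}+\frac{\inf\psi_{y'}}{\psi_{y'}(n)}\Big\}.
$$

By Lemma 4, for a large constant $A_2$, both $(y,y')=(0,A_2^2\varepsilon^2)$ and $(y,y')=(y_0-A_2\varepsilon,y_0+A_2\varepsilon)$ give separated pairs. This is impossible with an empty pilot, which proves part 1.

In a balanced pilot, the four cell forests provide $4N_\ell$ independent level $\ell$ means with variance $y+N_\ell/N_{\ell-1}$. The deviations from these means are independent of them, and their law is free of $y$. For $y<y'$, (S.3) bounds the divergence by

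$$
N_\ell\Big(\frac{y'-y}{y+N_\ell/N_{\ell-1}}\Big)^2 .
$$

The second pair, with $\ell=L$, gives $N_L\gtrsim\varepsilon^{-2}$. The first pair gives $N_{\ell-1}\gtrsim\varepsilon^{-2}\sqrt{N_\ell}$ for every $\ell\ge2$. By induction, $N_\ell\gtrsim\varepsilon^{-p_\ell}$. Therefore $\varepsilon^{-p}\lesssim N_1\lesssim\varepsilon T$, that is, $\varepsilon T\gtrsim T^{p/(p+1)}$.

*Lower bound in part 3.* Let $\sigma(s,y)$ have $\sigma_1=1$, $\sigma_2^2=s$, $\sigma_L^2=sy$ and all other coordinates zero. Now use $\psi$ with $a_1=c_2$ and $a_2=c_3+\dots+c_L$. A tree with $N$ leaves and $n$ level two units satisfies

$$
\frac kJ\ge(c_1N+a_1n+a_2)\Big\{\frac1N+s\Big(y+\frac1n\Big)\Big\}\ge c_1+2\sqrt{c_1s\,\psi_y(n)} .
$$

The first inequality is an equality when the level two units have equal sizes and a common parent. For $n\in\{n_0,n_0+1\}$, round the real minimizer $N$ of the middle expression up to a multiple of $n$. For $s,y\le1$, this gives

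$$
\gamma(\sigma(s,y))\le c_1+2\sqrt{c_1s\,\psi_y(n)}+As .
$$

By Lemma 4, every tree therefore satisfies

$$
k/J\ge\gamma+A^{-1}\zeta\sqrt s-As
$$

at one of the two parameters $\sigma(s,y_0\pm\zeta)$.

Take $\zeta=A_3\varepsilon/\sqrt s$ with $A_3$ large, and then choose $A_4$ so that $\zeta\le y_0/2$ for $s\ge A_4\varepsilon^2$. The efficiency of a forest is the cost-weighted average of the efficiencies of its trees. Hence the pair $\sigma(s,y_0\pm\zeta)$ is separated for every $s\in[A_4\varepsilon^2,\varepsilon]$.

Let the trees of $F_0$ have $\nu_i$ leaves. Moving from $y_0-\zeta$ to $y_0+\zeta$ adds $2s\zeta\,\mathbf 1\mathbf 1^{\mathsf T}$ to the covariance matrix of each tree. After whitening, this multiplies a single variance by $1+2s\zeta J_i$. Here $J_i\le\nu_i/(1+sy_0\nu_i/2)$ is the precision of tree $i$ at $y_0-\zeta$. By (S.3),

$$
0.01\le\sum_i(2s\zeta J_i)^2\lesssim\varepsilon^2\sum_i\frac{s\nu_i^2}{(1+s\nu_i)^2}\qquad(A_4\varepsilon^2\le s\le\varepsilon).
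$$

Integrate against $ds/s$ and use $\int_0^\infty\nu^2(1+s\nu)^{-2}ds=\nu$. We obtain

$$
\log(1/\varepsilon)\lesssim\varepsilon^2N_1\lesssim\varepsilon^3T .
$$

If $\varepsilon\le T^{-1/4}$, this yields $\varepsilon\gtrsim\{(\log T)/T\}^{1/3}$. If $\varepsilon>T^{-1/4}$, the same bound holds for large $T$. In both cases $\varepsilon T\gtrsim T^{2/3}(\log T)^{1/3}$, which completes the proof. ∎
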